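\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\SO}{\mathsf{SO}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ZG}{\mathcal{Z}_{\mathrm{Gram}}}
\newcommand{\ZA}{\mathcal{Z}_{\mathrm{all}}}
\newcommand{\Fp}{\breve{F}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\title{Lower Bounds for Procrustes Frequency Marching\\ in Low SNR Cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
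\maketitle

\begin{abstract}
For multi-reference alignment over $\SO(3)$, Kreymer, Balanov and Bendory recover a volume from $n=\omega(\sigma^6)$ observations with one Procrustes update per spherical-harmonic band. They propose extending the method to cryo-electron microscopy. We study this proposal for generic volumes of angular bandlimit $L$ on $R\ge 2L+1$ shells, with uniform rotations and noise level $\sigma\to\infty$. The Procrustes matrix may be the sample mean of any function of one image, chosen with exact knowledge of the resolved bands and of all Gram matrices. We prove that, for every $d\ge3$, an update of the degree-two band that reads angular image frequencies up to $K\le cL/d^2$ cannot have sample complexity $\sigma^{2d}$ unless $R\ge cL^2/(d^2K^{2/3})$. In particular, if $R=\Theta(L)$ and $K$ is bounded, the exponent of $\sigma$ must be $\Omega(\sqrt L)$. For any $K\le(1-\eta)L$, the rate $\sigma^6$ still requires $R=\Omega_\eta(L^{4/3})$. Conversely, when all image frequencies are read, $O(L^{4/3})$ shells suffice for a closed-form Procrustes sweep at the rate $\sigma^6$. The sweep extracts the even part of the unprojected bispectrum linearly from the images, and the exponent $4/3$ is optimal for this extraction.
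\end{abstract}

\section{Introduction}
\label{sec:intro}
Frequency marching recovers a randomly rotated volume one spherical-harmonic band at a time. In multi-reference alignment (MRA) over $\SO(3)$, it reduces the inversion of the bispectrum to a sequence of linear systems~\cite{BBK,LM,BEKK}. Kreymer, Balanov and Bendory~\cite{KBB} derived a version from the low-SNR expansion of the likelihood. With $R\ge2L+1$ radial functions, the second moment determines each band up to an orthogonal matrix. That matrix is found by a Procrustes update, while the unresolved bands are set to zero. The estimator is consistent when $n=\omega(\sigma^6)$. In~\cite[Section~5.2]{KBB}, the authors suggest that cryo-electron microscopy (cryo-EM), where only tomographic projections are observed, may admit a similar sequence of updates.

The first stage of the method does carry over, since the second moment of the images determines the Gram matrix of every band~\cite{Kam}. The third moment is also informative enough: it identifies a generic volume locally, already for a bounded number of radial functions~\cite{FLSWX}. The difficulty is that projection mixes the bands. Each angular frequency of an image receives contributions from all higher bands of the same parity. The general procedure that converts projected moments into unprojected ones covers, for planar images, only moments of order at most two~\cite{BBEproj}.

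The closest constructive results impose conditions that separate the bands. Balanov et al.~\cite{BBEKKS} recover a generic volume from three projected moments under a shell-separation condition on the representation. They also cite an earlier constructive result that requires the concatenated coefficient matrices of each parity to have full rank. In the present model, linear independence of the bands of each parity requires $R\ge(L+1)(L+2)/2$. On the negative side, the efficiency loss of marching in cyclic MRA is quantified in~\cite{BBEgmm}, and Weicht and Wein~\cite{WW} discuss the difficulty of marching in a one-dimensional projected model. We know of no earlier lower bound for marching in cryo-EM.

This paper proves such bounds. We consider all Procrustes updates whose matrix is a sample mean over the images, and we give them the resolved bands and all Gram matrices exactly. Theorem~\ref{thm:main} is a trade-off between the number of shells $R$ and the largest angular frequency $K$ that the update reads. If $K$ is a small enough fraction of $L$ and $R$ is a small enough multiple of $L^2K^{-2/3}$, the update fails at any prescribed polynomial rate $\sigma^{2d}$; both constants are of order $d^{-2}$. At the rate $\sigma^6$, every cutoff $K\le(1-\eta)L$ requires $\Omega_\eta(L^{4/3})$ shells. Theorem~\ref{thm:obl} treats updates that, like those of~\cite{KBB}, ignore the Gram matrices of the unresolved bands. Once $L\ge18$, these miss the rate $\sigma^6$ at degree two for every $R$ and $K$.

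We complement the lower bounds with an algorithm. With about $4.8L^{4/3}$ shells, the even part of the unprojected bispectrum is generically a linear function of the third moment of the images, with coefficients determined by the second moment. For large $L$, this is far too few shells to separate the bands by radial filtering. A Procrustes sweep with $K=L$ then succeeds at the rate $\sigma^6$ (Theorem~\ref{thm:alg}). Our lower bounds do not cover updates that use both the unresolved Gram matrices and the highest image frequencies; Section~\ref{sec:discussion} describes this gap.

\section{Procrustes marching for low-SNR cryo-EM}
We first describe the model and its low-order moments. We then define marching updates and state the lower bounds. Throughout, $L$ and $R$ are fixed while $\sigma\to\infty$. A property is \emph{generic} if it holds outside a proper algebraic subset.

\subsection{Statistical model}
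We use the shell model of~\cite{BBK}, in which all degrees share one radial basis. To keep the coefficients real, we work with the Hartley transform of the molecule, which obeys the same slice theorem as the Fourier transform. Its restriction to $R\ge2L+1$ concentric shells is
\begin{equation}
X:S^2\to\R^R,\qquad X(x)=\sum_{\ell=0}^L F_\ell^{\top}\cY_\ell(x),\qquad F_\ell\in\R^{(2\ell+1)\times R}.
\end{equation}
Here $\cY_\ell$ is the vector of real spherical harmonics of degree $\ell$, orthonormal for the uniform probability measure. Write $\lambda_\ell=\ell(\ell+1)$ and $e_\varphi=(\cos\varphi,\sin\varphi,0)$. The images are
\begin{equation}\label{eq:model}
y_j(\varphi)=X(\omega_je_\varphi)+\varepsilon_j(\varphi),\qquad j=1,\dots,n.
\end{equation}
The rotations $\omega_j$ are independent and Haar distributed on $\SO(3)$. The noise is independent of them and has independent $\mathcal N(0,\sigma^2)$ coordinates in an orthonormal trigonometric basis. We write $y[k]\in\mathbb C^R$, $|k|\le L$, for the Fourier coefficients in $\varphi$, and $y^{\le K}$ for the part with $|k|\le K$. The volume can be identified only up to $\Or(3)$.

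\subsection{Projected moments}
The first moment of a clean image is $F_0^\top$. The second is $\sum_\ell M_\ell P_\ell(\cos(\varphi-\varphi'))$, where $P_\ell$ is the Legendre polynomial and $M_\ell=F_\ell^\top F_\ell$ is the Gram matrix~\cite{Kam}.

Let $\cT$ be the set of triples $\q\in\{0,\dots,L\}^3$ that have even sum and satisfy the triangle inequalities. For $\q\in\cT$, let $C_\q$ be the nonzero tensor $\int\cY_{q_1}\otimes\cY_{q_2}\otimes\cY_{q_3}$, scaled to unit norm, and set
\[
\phi_\q(x_1,x_2,x_3)=\langle C_\q,\cY_{q_1}(x_1)\otimes\cY_{q_2}(x_2)\otimes\cY_{q_3}(x_3)\rangle .
\]
By the Clebsch--Gordan rule, these functions form an orthonormal basis of the $\Or(3)$-invariant polynomials on $(S^2)^3$ of degree at most $L$ in each variable. We abbreviate $\phi_\q(e_{\varphi_1},e_{\varphi_2},e_{\varphi_3})$ to $\phi_\q(\varphi)$. Coplanar points are fixed by a reflection, so for them the averages over $\SO(3)$ and $\Or(3)$ agree. The third moment of a clean image is therefore
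\begin{equation}\label{eq:third}
T(\varphi)=\sum_{\q\in\cT}\phi_\q(\varphi)B_\q,\qquad B_\q=(F_{q_1}^\top\otimes F_{q_2}^\top\otimes F_{q_3}^\top)C_\q .
\end{equation}
We call $(B_\q)$ the \emph{even bispectrum}. In MRA each $B_\q$ can be estimated directly, whereas here only the sum~\eqref{eq:third} can.

One identity will be used three times. Let $\Delta_i$ be the spherical Laplacian in $x_i$, with eigenvalues $\lambda_\ell$. Let $\delta=\det(x_1,x_2,x_3)$ and $\kappa_1=|x_2\times x_3|^2$, with $\kappa_2,\kappa_3$ defined cyclically. If $P$ is a polynomial of degree at most $N$ whose homogeneous part of degree $N$ is $P^{(N)}$, then for smooth $S$,
\begin{equation}\label{eq:symbol}
P(\Delta_1,\Delta_2,\Delta_3)(\delta^{2N}S)=(-1)^N(2N)!\,P^{(N)}(\kappa_1,\kappa_2,\kappa_3)\,S\qquad\text{on }\{\delta=0\}.
\end{equation}
Indeed, a term survives only if each factor $\delta$ is differentiated exactly once, and $|\nabla_i\delta|^2=\kappa_i$ on coplanar triples.

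\subsection{Marching updates}
Fix a degree $\ell\ge2$ and matrices $\Fp_0,\dots,\Fp_L$ of full row rank. Those of degree below $\ell$ are the resolved bands. The others are factors of the Gram matrices. For $Q\in\Or(2\ell+1)$ and unresolved bands $Z=(F_q)_{q>\ell}$, let $X_{Q,Z}$ be the volume with bands $\Fp_0,\dots,\Fp_{\ell-1},Q\Fp_\ell,Z$. We consider two families of unresolved bands,
\[
\ZG=\{(Q_q\Fp_q)_{q>\ell}:Q_q\in\Or(2q+1)\},\qquad \ZA=\textstyle\prod_{q>\ell}\R^{(2q+1)\times R},
\]
with Haar and Lebesgue measure, respectively.

A \emph{Procrustes update with cutoff $K$} is an estimator
\begin{equation}\label{eq:update}
\widehat Q\in\argmax_{Q\in\Or(2\ell+1)}\tr(AQ),\qquad A=\frac1n\sum_{j=1}^n\psi_\sigma(y_j^{\le K}),
\end{equation}
where $\psi_\sigma$ is any measurable matrix-valued function. It may depend on $\sigma$ and on all of $\Fp$. The update \emph{has rate $n_0(\sigma)\ge1$ on $\cZ$} if the following holds for almost every $(Q,Z)\in\Or(2\ell+1)\times\cZ$: whenever $n=\omega(n_0)$ images are drawn from $X_{Q,Z}$, the largest distance from a maximizer to $Q$ tends to zero in probability as $\sigma\to\infty$.

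An update that works for generic volumes must have this property on $\ZG$ for almost all resolved bands and Gram matrices. If it does not use the unresolved Gram matrices, it must have the property on $\ZA$. As in the oracle step of the analysis in~\cite{KBB}, the side information is exact.

The direct extension of~\cite{KBB} has the form~\eqref{eq:update}. It computes the posterior of the rotation from the resolved bands, averages the degree-$\ell$ back-projection of the image over this posterior, and multiplies by a matrix built from $\Fp_\ell$. Its cutoff is $K=\ell$, and it does not use the unresolved Gram matrices. The definition also allows arbitrary radial filters, bias corrections, and terms of any order in the likelihood expansion.

\subsection{Lower bounds for marching updates}
\begin{thm}[Shells versus cutoff]\label{thm:main}
Consider the model~\eqref{eq:model} with generic $\Fp$, a degree $\ell\ge2$, and a cutoff $K\ge1$.
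\begin{enumerate}
\item[(a)] Let $d\ge3$ be an integer. If
\[
\ell\le \frac L2,\qquad K\le\frac{L}{14d^2},\qquad R\le\frac{L^2}{56\,d^2K^{2/3}},
\]
then no Procrustes update with cutoff $K$ has a rate $o(\sigma^{2d+2})$ on $\ZG$.
\item[(b)] If $L-K\ge12(\ell+1)$ and $R\le(L-K)^{4/3}/170$, then no Procrustes update with cutoff $K$ has a rate $o(\sigma^{8})$ on $\ZG$.
\end{enumerate}
\end{thm}

The genericity condition involves only the row spaces of the unresolved bands. In the proportional-shell regime $R\le CL$ considered in~\cite{KBB}, part~(a) applies with $d=\lfloor\sqrt{L/(56CK)}\rfloor$ as soon as this number is at least three. For bounded $K$, the very first update of the sweep thus needs a rate $\sigma^{\Omega(\sqrt L)}$.

\begin{thm}[Updates that ignore the unresolved Gram matrices]\label{thm:obl}
Let $L\ge8\ell+2$. For every $R$, every $\Fp$ and every cutoff $K\le L$, no Procrustes update has a rate $o(\sigma^8)$ on $\ZA$.
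\end{thm}

Both theorems are reduced to algebra by the next lemma, proved in Appendix~\ref{app:mix}. For a real polynomial $g$ in the coordinates of $y^{\le K}$, let $\cE_g(X)$ be its mean over the clean images of $X$.

\begin{lemma}[Reduction to polynomial statistics]\label{lem:mix}
Let $d\ge1$ and $\cZ\in\{\ZG,\ZA\}$. Suppose that, for every $g$ of degree at most $d$, if $\cE_g(X_{I,Z})$ does not depend on $Z\in\cZ$, then $\cE_g(X_{Q,Z})$ depends on neither $Q$ nor $Z\in\cZ$. Then no Procrustes update with cutoff $K$ has a rate $o(\sigma^{2d+2})$ on $\cZ$.
\end{lemma}

The hypothesis lets us mix over the unresolved bands so that different values of $Q$ give the same first $d$ moments. Because $A$ is a sum over images, a consistent update would distinguish these mixtures. Passing to convex hulls is a classical device in testing~\cite{LeCam}, and moment matching is the standard source of lower bounds in MRA~\cite{BNR,APS}.

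The main work is to verify the hypothesis, which is done in Appendices~\ref{app:main} and~\ref{app:obl}. For Theorem~\ref{thm:main}(a), the weights with which high bands enter a low-frequency moment turn out to be rational functions of the eigenvalues $\lambda_q$, of degree $O(dK)$. A cancellation on a short range of degrees therefore holds identically. Letting the degrees grow turns it into an identity on closed planar polygons, which we show is impossible.

\begin{remark}[Sharpness for a bounded cutoff]\label{rem:sharp}
Let $R\ge(L+1)(L+2)/2$. Generically, the row spaces of the bands of each parity are then linearly independent. Since $y[k]$ involves only degrees $q\equiv k\pmod 2$, the clean image of each band $q\le\ell$ is a linear function of the clean $y^{\le\ell}$. As $\phi_\q(x,x,x)>0$, every $B_\q$ with entries at most $\ell$ is a linear function of the third moment of the clean $y^{\le \ell}$. The update~\eqref{eq:A} below then has rate $\sigma^6$ on $\ZG$. Thus, for fixed $K\ge\ell$, the number of shells needed for this rate is $\Theta(L^2)$.
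\end{remark}

\section{A marching algorithm with $O(L^{4/3})$ shells}
We now let the updates read all image frequencies, and remove the unresolved bands by solving one linear system.

\subsection{Lifting the bispectrum}
Write $F_q=Q_q\Fp_q$ and $b_\q=(Q_{q_1}^\top\otimes Q_{q_2}^\top\otimes Q_{q_3}^\top)C_\q$. Then~\eqref{eq:third} reads $T=\mathcal L_{\Fp}\,b$, where
\begin{equation}
(\mathcal L_{\Fp}\,b)(\varphi)=\sum_{\q\in\cT}\phi_\q(\varphi)\,(\Fp_{q_1}^\top\otimes\Fp_{q_2}^\top\otimes\Fp_{q_3}^\top)\,b_\q .
\end{equation}
We regard $\mathcal L_{\Fp}$ as a linear map on arbitrary tensors $b_\q$ of the appropriate sizes.

\begin{lemma}[Threshold for linear lifting]\label{lem:lift}
Let $m=\lceil(\lfloor L/2\rfloor+1)^{1/3}\rceil$. If
\begin{equation}\label{eq:shells}
R\ge(3m-2)(2L+1),
\end{equation}
then $\mathcal L_{\Fp}$ is injective for generic $\Fp$. Conversely, if for some $\Fp$ a single linear map sends $T$ to $b$ for all choices of the $Q_q$, then $R\ge cL^{4/3}$, where $c>0$ is an absolute constant.
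\end{lemma}

The proof is in Appendix~\ref{app:lift}. By~\eqref{eq:symbol}, applying powers of the three Laplacians before restricting to coplanar triples reveals a derivative transverse to those triples. Its order depends only on the sum of the three powers. A set of $O(L^{1/3})$ powers produces all the sums that are needed, and each power costs $2L+1$ shells.

\subsection{The algorithm}
View $C_\q$ and $b_\q$ as matrices whose columns are indexed by the third factor. For $\ell\ge2$, define
\begin{equation}\label{eq:A}
A_\ell=\sum_{\substack{\q=(q_1,q_2,\ell)\in\cT\\ q_1,q_2<\ell}}\widehat b_\q^{\,\top}\,(\widehat Q_{q_1}\otimes\widehat Q_{q_2})^\top C_\q .
\end{equation}
The sum contains the triple $(1,\ell-1,\ell)$ and involves no zero degree.

\begin{algorithm}[ht]
\caption{Lifted Procrustes marching}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Images $\{y_j\}_{j=1}^n$, noise variance $\sigma^2$, bandlimit $L$.
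\STATE Form unbiased estimates $\widehat F_0$, $\widehat M_\ell$ and $\widehat T$ from the first three empirical moments.
\STATE Set $\widetilde F_0=\widehat F_0$. For $\ell\ge1$, factor a nearest positive semidefinite matrix of rank at most $2\ell+1$ to $\widehat M_\ell$ as $\widetilde F_\ell^\top\widetilde F_\ell$.
\STATE Set $\widehat b=\mathcal L_{\widetilde F}^{\dagger}\widehat T$ and $\widehat Q_1=I$.
\FOR{$\ell=2$ \TO $L$}
\STATE Compute an SVD $A_\ell=USV^\top$ of~\eqref{eq:A}, and set $\widehat Q_\ell=VU^\top$.
\ENDFOR
\RETURN $\widehat F_0$ and $\widehat F_\ell=\widehat Q_\ell\widetilde F_\ell$ for $\ell=1,\dots,L$.
\end{algorithmic}
\end{algorithm}

\subsection{Consistency and computational complexity}
\begin{thm}[Consistency]\label{thm:alg}
Consider the model~\eqref{eq:model} with a generic volume, and assume~\eqref{eq:shells}. If $n=\omega(\sigma^6)$ as $\sigma\to\infty$, then the output of Algorithm~\ref{alg} converges in probability to the volume, up to $\Or(3)$. Given the exact $\Fp$ and resolved bands, each step is a Procrustes update with cutoff $L$ and rate $\sigma^6$ on $\ZG$.
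\end{thm}

The proof is in Appendix~\ref{app:alg}. The algorithm reads the data once. It needs only the entries of $\widehat T$ with $k_1+k_2+k_3=0$, which cost $O(nR^3L^2)$ operations. For $R=\Theta(L^{4/3})$ this is $O(nL^6)$. The remaining work is polynomial in $L$ and $R$ and does not depend on $n$. We do not bound the condition number of $\mathcal L_{\Fp}$.

\section{Discussion and outlook}
\label{sec:discussion}
\subsection{The remaining gap}
The bound $L^2K^{-2/3}$ is attained when $K\ge\ell$ is bounded. It agrees with Algorithm~\ref{alg} when extrapolated to $K=L$. We have not proved a matching upper bound for intermediate cutoffs. Nor have we excluded updates that use the unresolved Gram matrices, have cutoff $K=L-o(L)$, and work with $o(L^{4/3})$ shells. In that range, Lemma~\ref{lem:lift} excludes only linear extraction of the whole even bispectrum. The constants in Theorem~\ref{thm:main} are not optimized, and its hypotheses require $L$ to be far larger than in the experiments of~\cite{KBB}.

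\subsection{Consequences for ab initio reconstruction}
The lower bounds concern the consistency of updates of the form~\eqref{eq:update}. They do not give the size of the bias, which may be small when the unresolved bands are weak. Such updates may therefore still be useful as initializers. The bounds also leave room for methods that estimate all bands jointly, that exploit degree-dependent radial bases, or that march in the radial frequency~\cite{BGPS}. Quantifying the unavoidable bias for decaying spectra is a natural next question.

\appendix
\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
\begin{proof}
Suppose that an update has rate $n_0=o(\sigma^{2d+2})$. Call $(Q,Z)$ good if the convergence in the definition of the rate holds there.

\emph{Three mixtures.} Let $\mathbf m(Q,Z)$ be the vector of all moments of order at most $d$ of the clean $y^{\le K}$. Affine functions of $\mathbf m$ are exactly the functions $\cE_g$. The hypothesis thus says that the affine hull $\mathcal A$ of $\{\mathbf m(I,Z):Z\in\cZ\}$ contains every $\mathbf m(Q,Z)$. Choose $Z_0,\dots,Z_r$ so that the points $\mathbf m(I,Z_i)$ are the vertices of a full-dimensional simplex in $\mathcal A$, and let $\mathbf m^*$ be its centroid. If $I$ and the $Z_i$ are slightly perturbed, then $\mathbf m^*$ remains a convex combination of the vertices with positive weights.

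Choose $Q^{(1)},Q^{(2)},Q^{(3)}$ close to $I$ such that
\begin{equation}\label{eq:three}
Q^{(1)}v=Q^{(2)}v=Q^{(3)}v\quad\Longrightarrow\quad v=0 .
\end{equation}
This condition is open. It holds for the identity and two small rotations whose fixed spaces are distinct lines. By Fubini's theorem, after a small perturbation we may assume that all pairs $(Q^{(a)},Z_i)$ are good. For each $a$, choose positive weights $w_{ai}$ of sum one with $\sum_iw_{ai}\mathbf m(Q^{(a)},Z_i)=\mathbf m^*$. Let $\mathbb P_a$ be the law of the noisy $y^{\le K}$ when the volume is $X_{Q^{(a)},Z_i}$ with probability $w_{ai}$.

\emph{The mixtures are indistinguishable.} The three clean laws have bounded support and the same first $d$ moments. Translate them so that their common mean is zero, and let $\mathbf m_{a,j}$ be their moment tensors. The density of $\mathbb P_a$ relative to $\gamma=\mathcal N(0,\sigma^2I)$ is $h_a(y)=\E_x\exp(\langle y,x\rangle/\sigma^2-|x|^2/2\sigma^2)$. By Jensen's inequality, $h_a\ge1/2$ for large $\sigma$. Also $\int h_ah_b\,d\gamma=\E\exp(\langle x,x'\rangle/\sigma^2)$, where $x$ and $x'$ are independent draws from the two clean laws. Hence
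\[
\chi^2(\mathbb P_a\|\mathbb P_b)\le2\int(h_a-h_b)^2d\gamma=2\sum_{j>d}\frac{\|\mathbf m_{a,j}-\mathbf m_{b,j}\|^2}{j!\,\sigma^{2j}}=O(\sigma^{-2d-2}).
\]
Take $n$ with $n=\omega(n_0)$ and $n=o(\sigma^{2d+2})$. The total variation distances between the laws $\mathbb P_a^{\otimes n}$ then tend to zero.

\emph{The update distinguishes them.} Define linear functionals $\xi_a(A)=\sum_{b=1}^3\tr(A(Q^{(a)}-Q^{(b)}))$, so that $\xi_1+\xi_2+\xi_3=0$. We claim that $\xi_a(A)>0$ if all maximizers of $\tr(AQ)$ are close enough to $Q^{(a)}$. In that case $A\neq0$, and for a maximizer $\widehat Q$ the matrix $S=A\widehat Q$ is symmetric positive semidefinite. With $G_b=(Q^{(b)}-\widehat Q)^\top(Q^{(b)}-\widehat Q)$, we have $\tr(AQ^{(b)})=\tr S-\frac12\tr(SG_b)$. Therefore
\[
\xi_a(A)=\tfrac12\tr\big(S(G_1+G_2+G_3-3G_a)\big).
\]
By~\eqref{eq:three}, the matrix multiplying $S$ is positive definite at $\widehat Q=Q^{(a)}$, and hence nearby. This proves the claim.

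Under $\mathbb P_a^{\otimes n}$, group the images by mixture component. With probability tending to one, each group has at least $cn=\omega(n_0)$ images, for a fixed $c>0$. Since the pairs are good, the mean of $\psi_\sigma$ over each group satisfies $\xi_a>0$ with probability tending to one. This holds uniformly over the group sizes in $[cn,n]$, because the definition of the rate applies to the worst sequence of sizes. By linearity, $\xi_a(A)>0$ with $\mathbb P_a^{\otimes n}$-probability tending to one. All three inequalities then hold with $\mathbb P_1^{\otimes n}$-probability tending to one. This contradicts $\xi_1+\xi_2+\xi_3=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We verify the hypothesis of Lemma~\ref{lem:mix}, taking $d=3$ in part~(b). Suppose that $\cE_g(X_{I,Z})$ is constant on $\ZG$. The law of a clean image is invariant under the group $\Or(2)$ of maps $\varphi\mapsto\pm\varphi+\theta$. We may therefore average $g$ and assume that it is $\Or(2)$-invariant. If $\deg g\le2$, then $\cE_g$ depends only on $F_0$ and the Gram matrices, as required. It remains to exclude $3\le\deg g\le d$. The hypotheses of~(a) persist when $d$ decreases, so we may assume that $\deg g=d$.

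Let $\Psi\ne0$ be the symmetric $d$-linear form of the leading part of $g$. Fix distinct degrees $q_1,\dots,q_d>\ell$. Replace each $Q_{q_i}$ by $\pm Q_{q_i}$, multiply $\cE_g$ by the product of the signs, and average over the signs. The result is zero. It also equals $d!$ times the mean of $\Psi$ evaluated on the images of these $d$ bands. This expression is linear in each $Q_{q_i}$, and the orthogonal matrices span all square matrices. Substituting rank-one matrices gives
\begin{equation}\label{eq:blind}
\E_\omega\Psi\big(u_1(\omega e_{\cdot})w_1,\dots,u_d(\omega e_{\cdot})w_d\big)=0
\end{equation}
for all harmonics $u_i$ of degree $q_i$ and all rows $w_i$ of $\Fp_{q_i}$.

These are linear equations in $\Psi$ whose coefficients are polynomials in $\Fp$. It suffices to exhibit one $\Fp$, of any rank, for which they have no nonzero $\Or(2)$-invariant solution with frequencies at most $K$. A maximal minor is then a nonzero polynomial, so the same holds for generic $\Fp$. We will not use the symmetry of $\Psi$.

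For a positive integer $m$, put
\begin{equation}\label{eq:E}
\tau=(1,m,m^2,1,\dots,1),\qquad E=\prod_{i=1}^d\{0,\tau_i,\dots,(m-1)\tau_i\}.
\end{equation}
An element $e\in E$ is determined by $(e_1+e_2+e_3,e_4,\dots,e_d)$. We write $|e|=\sum_ie_i$.

\subsection{Two lemmas on coupling coefficients}
We use complex harmonics $Y_q^k$ and Wigner $3j$ symbols with the conventions of~\cite{Edmonds}. Thus $J_\pm Y_q^k=\sqrt{\lambda_q-k(k\pm1)}\,Y_q^{k\pm1}$, and the $3j$ symbols are the coefficients of a nonzero invariant tensor. Set
\[
\Gamma_k(\lambda)=\prod_{s=0}^{|k|-1}(\lambda-\lambda_s),\qquad p^{[k]}=\begin{cases}p^k,&k\ge0,\\ \bar p^{\,|k|},&k<0,\end{cases}\qquad p\in\mathbb C .
\]
Part~(ii) of the next lemma is an algebraic form of the classical limit of the $3j$ symbols~\cite{PR}.

\begin{lemma}\label{lem:3j}
Let $k\in\mathbb Z^3$ have zero sum, and let $s=\max|k_i|=\frac12\sum|k_i|$. There are real polynomials $N_k^0$ and $N_k^1$ in three variables, of degrees at most $s$ and $s-1$, with the following properties.
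\begin{enumerate}
\item[(i)] Let positive integers $a_1,a_2,a_3$ satisfy the triangle inequalities, and let $\epsilon\in\{0,1\}$ be the parity of their sum. There is $\theta_a\neq0$, independent of $k$, such that for $|k_i|\le a_i$,
\[
\begin{pmatrix}a_1&a_2&a_3\\k_1&k_2&k_3\end{pmatrix}\prod_i\Gamma_{k_i}(\lambda_{a_i})^{1/2}=\theta_aN_k^\epsilon(\lambda_{a_1},\lambda_{a_2},\lambda_{a_3}).
\]
\item[(ii)] Let $p_1+p_2+p_3=0$ and $z=\prod_ip_i^{[k_i]}$. At the point $(t^2|p_i|^2)_{i\le3}$, as $t\to\infty$,
\[
t^{-2s}N_k^0\to\Re z,\qquad t^{2-2s}\,\Im(p_1\bar p_2)\,N_k^1\to\Im z .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x(k)$ be the left side in~(i), extended by zero, and let $\mathbf 1_i$ be the coordinate vectors. Invariance under $J_\pm$ gives
\begin{equation}\label{eq:rec}
\sum_{i=1}^3\gamma_{\pm k_i}(\lambda_{a_i})\,x(k\pm\mathbf 1_i)=0\qquad\text{whenever }\textstyle\sum_ik_i=\mp1,
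\end{equation}
where $\gamma_j=1$ for $j\ge0$ and $\gamma_j(\lambda)=\lambda-\lambda_{|j|-1}$ for $j<0$.

Put $x_0=x(0)$ and $x_1=\frac12(x(1,-1,0)-x(-1,1,0))$. The six equations with $k=\mp\mathbf 1_j$ give
\[
x(\pm1,\mp1,0)=\tfrac12(\lambda_{a_3}-\lambda_{a_1}-\lambda_{a_2})x_0\pm x_1,
\]
together with its cyclic permutations. Now let $s\ge2$. Up to sign and permutation, $k=(s,-u,-v)$ with $u\ge v\ge0$ and $u+v=s$. Apply~\eqref{eq:rec} at $(s-1,-u,-v)$. If $v\ge1$, it expresses $x(k)$ through two values of level $s-1$, with coefficients of degree one. If $v=0$, it expresses $x(k)$ through one such value and $x(s-1,-s,1)$, the latter with coefficient $-1$. That value is covered by the first case.

By induction, $x(k)=N_k^0x_0+N_k^1x_1$, with polynomials of the stated degrees that do not depend on $a$. The symmetry $x(-k)=(-1)^\epsilon x(k)$ gives $x_{1-\epsilon}=0$. Since $x\not\equiv0$, we have $x_\epsilon\ne0$. This proves~(i).

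The homogeneous parts of degrees $s$ and $s-1$ are produced by the same induction, with each $\gamma_j$ replaced by its leading term. Since $\sum p_i=\sum\bar p_i=0$, the numbers $\prod_ip_i^{[k_i]}$ satisfy this reduced recurrence with $\lambda_{a_i}$ replaced by $|p_i|^2$. Their initial values are $x_0=1$ and $x_1=\ii\Im(p_1\bar p_2)$. Taking real and imaginary parts proves~(ii).
\end{proof}

Let $c_{q,k}$ be the value of $Y_q^k$ at $(1,0,0)$. It vanishes unless $q\equiv k\pmod2$. Evaluation at this point annihilates the range of $J_++J_-$, so
\[
\sqrt{\lambda_q-k(k+1)}\,c_{q,k+1}=-\sqrt{\lambda_q-k(k-1)}\,c_{q,k-1}.
\]
Let $\eta\in\{0,1\}$ be the parity of $q$. It follows that $c_{q,\eta}\neq0$ and that, for $k\equiv\eta$ with $|k|\le q$,
\begin{equation}\label{eq:beta}
\frac{c_{q,k}}{\Gamma_k(\lambda_q)^{1/2}}=\frac{c_{q,\eta}}{\Gamma_\eta(\lambda_q)^{1/2}}\,\beta_k(\lambda_q),\qquad
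\beta_k(\lambda)=(-1)^{(k-\eta)/2}\prod_{\substack{1\le s<|k|\\ s\not\equiv k\ (2)}}\frac1{\lambda-\lambda_s}.
\end{equation}
The product has $(|k|-\eta)/2$ factors. Let $\mathcal K$ be the set of $k\in\{-K,\dots,K\}^d$ with zero sum.

\begin{lemma}\label{lem:box}
Define $E$ by~\eqref{eq:E} with $m=\lfloor K^{1/3}\rfloor$. Let each of $\mathcal I_1,\dots,\mathcal I_d\subset(L/2,L]$ consist of $6dK+2$ consecutive integers. Suppose that complex numbers $f_{k,e}=f_{-k,e}$ satisfy
\begin{equation}\label{eq:box}
\sum_{k\in\mathcal K}\sum_{e\in E}f_{k,e}\,V(k)\prod_{i=1}^d\lambda_{q_i}^{e_i}c_{q_i,k_i}=0
\end{equation}
for all $q_i\in\mathcal I_i$ and all $\SO(3)$-invariant tensors $\sum_kV(k)\,Y_{q_1}^{k_1}\otimes\dots\otimes Y_{q_d}^{k_d}$. Then $f=0$.
\end{lemma}

\begin{proof}
Fix a parity pattern $\eta\in\{0,1\}^d$ with even sum, and take $q_i\equiv\eta_i$. Only $k\equiv\eta$ then appear in~\eqref{eq:box}, and we restrict attention to these $k$. Suppose that some $f_{k,e}\ne0$, and let $D$ be the largest $|e|$ for which this happens.

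\emph{Step 1: a rational identity.} Put $j_1=q_1$, $j_{d-1}=q_d$ and $s_i=k_1+\dots+k_i$, and choose $j_2,\dots,j_{d-2}\in\mathcal I_1$. Contracting $3j$ tensors along a path gives the invariant tensor
\[
V(k)=\prod_{i=2}^{d-2}(-1)^{s_i}\prod_{i=2}^{d-1}\begin{pmatrix}j_{i-1}&q_i&j_i\\s_{i-1}&k_i&-s_i\end{pmatrix}.
\]
All degrees lie in $(L/2,L]$. They therefore satisfy the triangle inequalities, and they exceed $dK\ge|s_i|$. Let $\epsilon_i$ be the parity of $j_{i-1}+q_i+j_i$. Every $\epsilon\in\{0,1\}^{d-2}$ with even sum arises from a choice of the parities of $j_2,\dots,j_{d-2}$.

Write $\zeta_i=\lambda_{q_i}$ and $\mu_i=\lambda_{j_i}$, so that $\mu_1=\zeta_1$ and $\mu_{d-1}=\zeta_d$. By Lemma~\ref{lem:3j}(i) and~\eqref{eq:beta}, up to a nonzero factor independent of $k$, the product $V(k)\prod_ic_{q_i,k_i}$ equals
\[
\rho_k^\epsilon=\prod_{i=1}^d\beta_{k_i}(\zeta_i)\prod_{i=2}^{d-2}\frac{(-1)^{s_i}}{\Gamma_{s_i}(\mu_i)}\prod_{i=2}^{d-1}N^{\epsilon_i}_{(s_{i-1},k_i,-s_i)}(\mu_{i-1},\zeta_i,\mu_i).
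\]
Thus~\eqref{eq:box} gives
\begin{equation}\label{eq:rational}
\sum_{k,e}f_{k,e}\,\zeta^e\rho_k^\epsilon=0 .
\end{equation}
Multiply by $\prod_{i=1}^d\Gamma_K(\zeta_i)\prod_{i=2}^{d-2}\Gamma_{dK}(\mu_i)$. The left side becomes a polynomial of degree at most $K+K+dK$ in each $\zeta_i$, and at most $3dK$ in each of $\mu_2,\dots,\mu_{d-2}$. It vanishes on a product grid with $3dK+1$ values per variable. Hence~\eqref{eq:rational} is an identity of rational functions.

\emph{Step 2: the limit on polygons.} Take nonzero $p_i=r_ie^{\ii\alpha_i}$ with $\sum_{i=1}^dp_i=0$, and put $\pi_i=p_1+\dots+p_i$. Assume for now that $\Im(\pi_{i-1}\bar p_i)\ne0$ for $2\le i\le d-1$. Let $z_i$ be the number $\pi_{i-1}^{[s_{i-1}]}p_i^{[k_i]}(-\pi_i)^{[-s_i]}$ divided by its modulus. The phases of the interior $\pi_i$ cancel, so
\begin{equation}\label{eq:telescope}
\prod_{i=2}^{d-2}(-1)^{s_i}\prod_{i=2}^{d-1}z_i=e^{\ii k\cdot\alpha}.
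\end{equation}
Substitute $\zeta_i=t^2r_i^2$ and $\mu_i=t^2|\pi_i|^2$, and apply Lemma~\ref{lem:3j}(ii) to each triangle $(\pi_{i-1},p_i,-\pi_i)$. The $k$-dependent powers of $t$, $r_i$ and $|\pi_i|$ cancel against the factors $\beta$ and $\Gamma$. The signs in~\eqref{eq:beta} multiply to a constant because $\sum k_i=0$. Therefore
\[
t^{2|\epsilon|-|\eta|}\rho_k^\epsilon\ \longrightarrow\ \vartheta_\epsilon\prod_{i=2}^{d-2}(-1)^{s_i}\prod_{\epsilon_i=0}\Re z_i\prod_{\epsilon_i=1}\Im z_i,
\]
where $\vartheta_\epsilon=(-1)^{|\eta|/2}\prod_ir_i^{\eta_i}\prod_i\Im(\pi_{i-1}\bar p_i)^{-\epsilon_i}$ is nonzero and independent of $k$.

Multiply~\eqref{eq:rational} by $\ii^{|\epsilon|}\vartheta_\epsilon^{-1}t^{2|\epsilon|-|\eta|-2D}$, let $t\to\infty$, and sum over all $\epsilon$ with even sum. This sum expands the real part of~\eqref{eq:telescope}. Since $f_{k,e}=f_{-k,e}$, we obtain
\begin{equation}\label{eq:polygon}
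\sum_{|e|=D}f_e(\alpha)\prod_{i=1}^dr_i^{2e_i}=0,\qquad f_e(\alpha)=\sum_kf_{k,e}e^{\ii k\cdot\alpha}.
\end{equation}
By continuity, this holds for every closed polygon with nonzero sides.

\emph{Step 3: independence.} The angles $\alpha$ for which the origin is interior to the convex hull of the points $e^{\ii\alpha_i}$ form a nonempty open set. Choose $\alpha$ in this set so that $\alpha_1,\alpha_2,\alpha_3$ are distinct modulo $\pi$ and $f_e(\alpha)\ne0$ for some $e$ with $|e|=D$. The positive solutions $r$ of $\sum r_ie^{\ii\alpha_i}=0$ form a nonempty open subset of the real solution space. That space has coordinates $r_3,\dots,r_d$, and $r_1,r_2$ are linear forms in which $r_3$ has a nonzero coefficient.

So~\eqref{eq:polygon} is a polynomial identity in $r_3,\dots,r_d$. In the lexicographic order with $r_3$ first, the leading monomial of $\prod_ir_i^{2e_i}$ is $r_3^{2(e_1+e_2+e_3)}\prod_{i\ge4}r_i^{2e_i}$. These monomials are distinct for distinct $e\in E$. Hence $f_e(\alpha)=0$ whenever $|e|=D$, a contradiction.
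\end{proof}

\subsection{Proof of part (a)}
\begin{proof}
Write $\Psi(x_1,\dots,x_d)=\sum_k\Psi_k(x_1[k_1],\dots,x_d[k_d])$, where each $\Psi_k$ is a $d$-linear form on $\mathbb C^R$. Invariance under $\Or(2)$ means that only $k\in\mathcal K$ occur and that $\Psi_{-k}=\Psi_k$. We have $Y_q^k(e_\varphi)=c_{q,k}e^{\ii k\varphi}$, and the averages $\E_\omega\bigotimes_i(u_i\circ\omega)$ span the invariant tensors. Thus~\eqref{eq:blind} says that
\begin{equation}\label{eq:blind2}
\sum_{k\in\mathcal K}\Psi_k(w_1,\dots,w_d)\,V(k)\prod_ic_{q_i,k_i}=0
\end{equation}
for every invariant tensor $V$.

Let $m=\lfloor K^{1/3}\rfloor$ and $h=\lfloor L/(14d^2K)\rfloor\ge1$. Since $6dK+2\le7dK$, the range $(L/2,L]$ contains $dh$ disjoint intervals $\mathcal I_{i,a}$, $i\le d$, $a\le h$, of $6dK+2$ integers each. Also $hmL\ge L^2/(56d^2K^{2/3})\ge R$. It suffices to treat $R=hmL$, because for smaller $R$ we can delete columns of $\Fp$ and extend $\Psi$ by zero.

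Index the standard basis of $\R^R$ as $\mathbf e_{a,u,b}$, with $1\le a\le h$, $0\le u<m$ and $1\le b\le L$. For $q\in\mathcal I_{i,a}$, the matrix $\Fp_q$ has more than $L$ rows. Let its $b$-th row be
\[
\sum_{u=0}^{m-1}\lambda_q^{\tau_iu}\,\mathbf e_{a,u,b},\qquad b=1,\dots,L.
\]
Fix $a_1,\dots,a_d$ and $b_1,\dots,b_d$. In~\eqref{eq:blind2}, let $q_i$ range over $\mathcal I_{i,a_i}$ and let $w_i$ be row $b_i$ of $\Fp_{q_i}$. These degrees are distinct and exceed $\ell$. We obtain~\eqref{eq:box} with
\[
f_{k,e}=\Psi_k(\mathbf e_{a_1,e_1/\tau_1,b_1},\dots,\mathbf e_{a_d,e_d/\tau_d,b_d}).
\]
Lemma~\ref{lem:box} shows that all these entries vanish. Hence $\Psi=0$.
\end{proof}

\subsection{Proof of part (b)}
\begin{proof}
Represent the trilinear form $\Psi$ by its kernel $\Psi(\varphi)$. This is a trilinear form on $\R^R$ whose entries are real $\Or(2)$-invariant trigonometric polynomials of degree at most $K$ in each angle. Put
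\begin{equation}\label{eq:Lambda}
\Lambda_\q=\int\phi_\q(\varphi)\Psi(\varphi)\,d\varphi,\qquad\q\in\cT .
\end{equation}
As in~\eqref{eq:third}, equation~\eqref{eq:blind} gives $\Lambda_\q(w_1,w_2,w_3)=0$ when the $q_i$ are distinct and exceed $\ell$.

Let $r=\lfloor(L-K)/12\rfloor\ge\ell+1\ge3$, $m=\lfloor r^{1/3}\rfloor$ and $v=\lfloor(2r+1)/3\rfloor$. Then $r\ge(L-K)/16$ and $mv\ge r^{4/3}/4\ge R$. As before, we may assume that $R=mv$. For $q\ge r$, let the rows of $\Fp_q$ include the $3v$ vectors
\[
\sum_{u=0}^{m-1}\lambda_q^{\tau_iu}\,\mathbf e_{u,b},\qquad i=1,2,3,\quad b=1,\dots,v .
\]
Fix $b_1,b_2,b_3$. For $e\in E$, let $f_e(\varphi)$ be the entry of $\Psi(\varphi)$ at the three basis vectors $\mathbf e_{e_i/\tau_i,b_i}$. Then $\sum_e\int f_e\,\Delta^e\phi_\q\,d\varphi=0$ whenever the $q_i$ are distinct and at least $r$. The polynomial
\[
P(\zeta)=\prod_{i=1}^3\Gamma_r(\zeta_i)\prod_{i<j}(\zeta_i-\zeta_j)^2
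\]
vanishes at $(\lambda_{q_1},\lambda_{q_2},\lambda_{q_3})$ for all other $\q$. Consequently
\begin{equation}\label{eq:annih}
\sum_{e\in E}\int f_e(\varphi)\,\big(\Delta^eP(\Delta)S\big)(\varphi)\,d\varphi=0
\end{equation}
for every $\Or(3)$-invariant polynomial $S$ of degree at most $L$ in each variable.

Suppose that some $f_e\ne0$, and take the one with the largest $|e|$; it is unique. By the first fundamental theorem for $\Or(2)$, the function $f_e$ is a polynomial in the inner products of the vectors $e_{\varphi_i}$, of degree at most $K$ in each vector. The same expression defines an $\Or(3)$-invariant extension $\tilde f_e$ to $(S^2)^3$. Put $N=|e|+3r+6\le4r+5$ and $S=\delta^{2N}\tilde f_e$. The degree of $S$ in each variable is at most $8r+10+K\le12r+K\le L$. By~\eqref{eq:symbol}, equation~\eqref{eq:annih} reduces to
\[
\int f_e^2\prod_{i=1}^3\kappa_i^{e_i+r}\prod_{i<j}(\kappa_i-\kappa_j)^2\,d\varphi=0 .
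\]
The weight is positive almost everywhere, which is a contradiction. Hence $\Psi=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:obl}}\label{app:obl}
\begin{proof}
We apply Lemma~\ref{lem:mix} with $d=3$. Write $X_{I,Z}=U+Z$, where $U$ collects the degrees up to $\ell$, and suppose that $\cE_g(U+Z)$ is constant on $\ZA$. Let $\cE^{(2)}$ and $\cE^{(3)}$ be the symmetric multilinear forms of the quadratic and cubic parts of $\cE_g$. Define $\Lambda_\q$ by~\eqref{eq:Lambda} from the cubic part of $g$. For $X_i=(u_i^\top\cY_{q_i})w_i$ and $\q\in\cT$,
\[
\cE^{(3)}(X_1,X_2,X_3)=\langle C_\q,u_1\otimes u_2\otimes u_3\rangle\,\Lambda_\q(w_1,w_2,w_3).
\]
Let $W_q$ be the row space of $\Fp_q$ for $q\le\ell$, and let $W_q=\R^R$ for $q>\ell$. We claim that
\begin{equation}\label{eq:claim}
\Lambda_\q=0\ \text{ on }W_{q_1}\times W_{q_2}\times W_{q_3}\qquad\text{for every $\q\in\cT$ with no zero entry.}
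\end{equation}
This suffices. The remaining terms of $\cE_g(X_{Q,Z})$ depend only on $F_0$ and the Gram matrices, so they do not depend on $Q$.

First let $\q$ have at least two entries above $\ell$. The cubic part of $Z\mapsto\cE_g(U+Z)$ vanishes, which proves~\eqref{eq:claim} when all three entries exceed $\ell$. The quadratic part vanishes too. Since $\cE_g$ and $\ZA$ are rotation invariant,
\[
3\,\cE^{(3)}(U\circ\omega,Z,Z')+\cE^{(2)}(Z,Z')=0\qquad\text{for all }\omega\in\SO(3),\ Z,Z'\in\ZA .
\]
Integrate against the matrix coefficients of the representation of degree $q$, where $1\le q\le\ell$. By Schur orthogonality, $\cE^{(3)}((u^\top\cY_q)w,Z,Z')=0$ for all $u$ and all $w\in W_q$. This proves~\eqref{eq:claim} when exactly two entries exceed $\ell$.

Now let $\q$ have at most one entry above $\ell$, so that all its entries are at most $2\ell$. Let
\[
P(\zeta)=\prod_{i=1}^3\ \prod_{\substack{0\le a\le2\ell,\ a\ne q_i\\a\equiv q_i\ (2)}}(\zeta_i-\lambda_a),\qquad S=P(\Delta)\big(\delta^{6\ell+2}\phi_\q\big).
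\]
The function $S$ is $\Or(3)$-invariant and has degree at most $8\ell+2\le L$ in each variable. So $S=\sum_{\q'\in\cT}s_{\q'}\phi_{\q'}$. Since $\deg P\le3\ell$, identity~\eqref{eq:symbol} shows that $S$ vanishes on coplanar triples. Hence $\sum_{\q'}s_{\q'}\Lambda_{\q'}=0$. Evaluate this relation at $w_i\in W_{q_i}$.

If $s_{\q'}\ne0$, then $q_i'\equiv q_i\pmod 2$, and the choice of $P$ forces either $q_i'=q_i$ or $q_i'>2\ell$. If moreover $\q'\ne\q$, the triangle inequality shows that at least two entries of $\q'$ exceed $\ell$. Any remaining entry $q_i'\le\ell$ equals $q_i$. These terms therefore vanish by the first case. Finally,
\[
s_\q=P(\lambda_{q_1},\lambda_{q_2},\lambda_{q_3})\int\delta^{6\ell+2}\phi_\q^2\ne0 ,
\]
so $\Lambda_\q(w_1,w_2,w_3)=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
\begin{proof}
Injectivity is a Zariski-open condition, so one example suffices. Let $D=\{a,am,am^2:0\le a<m\}$. This set has $3m-2$ elements, and every integer in $[0,L/2]$ is a sum of three of them. Let $\iota_q=[\,I\ \ 0\,]\in\R^{(2q+1)\times(2L+1)}$. Let $\Fp_q$ consist of the blocks $\lambda_q^a\iota_q$, $a\in D$, with $0^0=1$, padded with zero columns.

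Suppose that $\mathcal L_{\Fp}b=0$. Fix a position $u\in\{1,\dots,2L+1\}^3$ and put $S=\sum_\q b_\q[u]\,\phi_\q$, where entries outside the range of $b_\q$ are zero. Then
\begin{equation}\label{eq:jets}
\Delta_1^{a_1}\Delta_2^{a_2}\Delta_3^{a_3}S=0\quad\text{on }\{\delta=0\},\qquad\text{for all }a_1,a_2,a_3\in D .
\end{equation}
We show that $S=0$, which gives $b=0$.

Suppose that $S\neq0$. Near a coplanar triple with no two vectors parallel, $\delta$ is an analytic local coordinate. There $S=\delta^\nu S_0$, where $S_0$ is analytic and does not vanish identically on $\{\delta=0\}$. Move to a nearby coplanar triple at which $S_0\ne0$, and freeze $x_2$ and $x_3$. Then $S(\cdot,x_2,x_3)$ is a nonzero spherical polynomial of degree at most $L$. It is even under reflection in the plane of $x_2$ and $x_3$, so $\nu$ is even. It vanishes to order $\nu$ along an arc of the great circle in that plane, and by analyticity to order at least $\nu$ along the whole circle. On a suitable perpendicular great circle it is thus a nonzero trigonometric polynomial of degree at most $L$ with two zeros of order at least $\nu$. Hence $\nu\le L$.

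Write $\nu/2=a_1+a_2+a_3$ with $a_i\in D$. By~\eqref{eq:symbol}, the left side of~\eqref{eq:jets} equals $\pm\nu!\,S_0\prod_i\kappa_i^{a_i}\ne0$ at the chosen triple. This is a contradiction.

For the converse, consider the entries of $b_\q$ with $\q\in\cT$ and $L/2<q_1<q_2<q_3\le L$, as functions of the $Q_q$. They are linearly independent. Indeed, sign changes of the $Q_q$ separate different triples. A relation within one triple extends by linearity to arbitrary square matrices, and such matrices map $C_\q\ne0$ to a spanning set. For large $L$ there are $\Omega(L^6)$ of these entries, while $T$ lies in a space of dimension at most $R^3(2L+1)^2$. Hence $R=\Omega(L^{4/3})$. Small $L$ are covered by decreasing the constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\begin{proof}
For a generic volume, all bands have full row rank and $\mathcal L_F$ is injective. Call $(\Fp,T)$ an exact input if $\Fp_0=F_0$, $\Fp_q^\top\Fp_q=M_q$ for all $q$, and $T$ is the true third moment. Then $F_q=Q_q\Fp_q$ with $Q_q$ orthogonal, and $\mathcal L_{\Fp}$ is also injective. Acting on the volume by $\Or(3)$ changes neither $M_q$ nor $T$, and it lets us assume that $Q_1=I$.

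On an exact input, the algorithm obtains $\widehat b=b$. In matrix form, $b_\q=(Q_{q_1}\otimes Q_{q_2})^\top C_\q Q_{q_3}$, and Schur's lemma gives $C_\q^\top C_\q=I/(2q_3+1)$. If $\widehat Q_q=Q_q$ for $1\le q<\ell$, then each term of~\eqref{eq:A} equals $Q_\ell^\top/(2\ell+1)$. So $A_\ell$ is invertible and $\widehat Q_\ell=Q_\ell$. By induction, the output lies on the orbit of the volume.

The pseudoinverse is continuous at injective maps, and the polar factor is continuous at invertible matrices. The output is therefore continuous near the compact set of exact inputs. The debiased moments of order $j\le3$ are sample means of Hermite polynomials, with errors $O_{\mathbb P}(\sigma^j/\sqrt n)$. When $n=\omega(\sigma^6)$, the distance from $(\widetilde F,\widehat T)$ to the set of exact inputs thus tends to zero in probability. This proves consistency.

Finally, with the exact $\Fp$ and resolved bands, $A_\ell$ is a fixed linear function of $\widehat T$. It is therefore a sample mean as in~\eqref{eq:update}, and it converges to a positive multiple of $Q_\ell^\top$ for every $Z\in\ZG$.
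\end{proof}

\end{document}
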